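# Unbiased Monte Carlo evaluation of a finite element matrix exponential at a point, in subpolynomial time and without a maximum principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-path methods compute one entry of the finite element solution $e^{-tM^{-1}K}u_0$ without forming the others. On a mesh of size $h$ each path makes about $t/h^2$ jumps, and if the matrix has entries of the wrong sign the variance can grow like $\exp(ct/h^2)$. This paper removes both obstacles.

We consider convection–diffusion equations with zero Dirichlet data on a fixed Lipschitz polyhedron. The coefficients are bounded, measurable and independent of time, and the diffusion is symmetric and uniformly elliptic. For Lagrange elements of fixed degree on any quasi-uniform simplicial mesh with $n$ unknowns, we construct an unbiased estimator of the semidiscrete solution at a fixed interior point and a time $t\le1$. Its variance is at most $\|u_0\|_\infty^2$. Its expected cost is $\exp(O((\log\log n)^2))$ arithmetic operations, provided the elements near a given point can be looked up at unit cost. Accuracy $\varepsilon$ therefore costs $n^{o(1)}\varepsilon^{-2}$, which for $\varepsilon\ge n^{-1/2}$ is optimal up to the factor $n^{o(1)}$. No angle condition, smoothness or separation of scales is assumed.

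## 1. Introduction

Monte Carlo methods for linear algebra, which go back to von Neumann and Ulam [3], can return a single entry of a solution, and their samples need no communication. Acebrón [2] gave such a method for the action of a matrix exponential. Acebrón, Herrero and Monteiro [1] extended it to matrices with entries of either sign. They lowered its cost to $O(\varepsilon^{-2})$ for a fixed matrix by using several levels of time steps, and applied it to a finite element convection–diffusion problem on an unstructured mesh. The appeal of the approach is a cost that hardly depends on the number $n$ of unknowns.

That independence is observed when the domain grows at a fixed mesh size $h$. It is lost when the mesh is refined, for two reasons. First, a path makes about $t/h^2$ jumps on every level. Second, obtuse angles, anisotropy and elements of higher degree destroy the discrete maximum principle. The paths then carry signs, and the variance can be exponential in $t/h^2$ (Section 5).

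Existing methods do not close this gap. Sampling a Neumann series requires a convergence condition on the moduli of the entries [4]. Local solvers for diagonally dominant systems have a cost polynomial in the condition number [5]. For functions of general sparse matrices, the cost is exponential in the degree of approximation [6]. Randomized methods for the continuous problem [7, 8, 9] rely on constant or smooth coefficients. Homogenization methods of sublinear cost [10, 11] need separated scales or a statistical model of the medium. For arbitrary rough coefficients, localized orthogonal decomposition [12] and gamblets [13] read the whole input. Polylogarithmic dependence on the mesh size has been obtained for elliptic problems on a quantum computer [17].

The main contribution of this paper is a classical, unbiased estimator of cost $n^{o(1)}$ for rough coefficients and quasi-uniform meshes with arbitrary angles (Theorem 1). To our knowledge, no such bound was known even when the maximum principle holds.

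The method uses signed paths in two ways. Paths of length $O(\log\log n)$ are short enough for their sign problem to be affordable. They determine, on demand, a multilevel basis in which the operator is diagonal up to an error $1/\mathrm{polylog}\,n$. In that basis a second random path has geometrically decreasing second moments, and it removes the remaining error without bias.

Several ingredients are borrowed. The exact multilevel basis is that of Owhadi [13], which is closely related to [12]. Localization by iteration follows [14], and the preconditioner is an auxiliary space version of BPX [15, 16]. The contour integral [22], the splitting of samples on a tree [23] and randomized truncation [26] are standard devices. We also need a De Giorgi estimate for finite element solutions, which we know in the literature only under sign conditions on the matrix [18, 19]. We prove it without them, by the compactness method of Avellaneda and Lin [20].

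Section 2 states the result and describes the decomposition. Section 3 gives the algorithm, and Section 4 proves the result. Section 5 compares it with the method of [1] and with a lower bound.

## 2. Mathematical description of the problem and of the multilevel decomposition

### 2.1 The problem

Let $d\ge2$ and let $\Omega\subset(0,1)^d$ be a Lipschitz polyhedron. Consider
$$\partial_tu=\nabla\cdot(a\nabla u)-b\cdot\nabla u,\qquad u|_{\partial\Omega}=0 .$$
The coefficients are real and measurable, $a(x)$ is symmetric with eigenvalues in $[1/\lambda,\lambda]$, and $|b(x)|\le\lambda$.

The mesh is conforming and simplicial. Every element $T$ has diameter at most $h$ and contains a ball of radius $\kappa h$. Let $V_h$ be the space of continuous piecewise polynomials of degree $p$ that vanish on $\partial\Omega$. Its functions are extended by zero and may be complex. Its dimension is $n\asymp h^{-d}$. Put
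$$k(v,\varphi)=\int a\nabla v\cdot\nabla\varphi+(b\cdot\nabla v)\varphi .$$
Let $m(v,\varphi)$ be $\int v\varphi$ or, if $p=1$, optionally its lumped version. All forms are bilinear, and a subscript $T$ denotes the contribution of one element. If $K$ and $M$ are the matrices of $k$ and $m$, the semidiscrete solution $u_h(\cdot,t)$ has nodal vector $e^{-tM^{-1}K}u_0$.

Unit cost is charged for each of the following:

- an exact arithmetic operation, an elementary function or a uniform random number;
- listing the elements that meet a given dyadic cube of side $O(h)$;
- reading the vertices of one element, its element matrices and its nodal values of $u_0$.

The second operation needs only a bucket index of the mesh. No preprocessing of the coefficients or of $u_0$ is assumed.

Fix $\rho_0>0$. Constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $\Omega,d,p,\kappa,\lambda,\rho_0$. The norm $\|\cdot\|$ is that of $L^2$, and $\|\cdot\|_U$ is that of $L^2(U)$.

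**Theorem 1.** *Let $n\ge3$, $0<t\le1$, and let $x_0\in\Omega$ have distance at least $\rho_0$ from $\partial\Omega$. For every real $u_0\in V_h$, the algorithm of Section 3 returns a random number $Y$ with*
$$\mathbf E[Y]=u_h(x_0,t),\qquad \operatorname{Var}Y\le\|u_0\|_\infty^2,$$
*at an expected cost of at most $C\exp\big(C(\log\log n)^2\big)$.*

The mean of $\lceil\varepsilon^{-2}\rceil$ independent copies thus has root mean square error at most $\varepsilon\|u_0\|_\infty$. From now on $\|u_0\|_\infty=1$.

### 2.2 Reduction to stationary problems

For complex $z$ put $k_z=k+zm$, $\tau=|z|^{1/2}$ and $Dv=(\nabla v,\tau v)$. We need the bounds
$$\operatorname{Re}\,e^{\mathrm i\vartheta}k_z(v,\bar v)\ge c\|Dv\|^2,\qquad |k_{z,T}(v,\varphi)|\le C\|Dv\|_T\|D\varphi\|_T. \tag{1}$$
They hold with $\vartheta=-\frac12\arg z$ if $|\arg z|\le3\pi/4$ and $|z|\ge z_0$, where $z_0\ge1$ is a large constant. By the inverse inequality, they hold with $\vartheta=-\arg z$ whenever $|z|\ge z_1=Ch^{-2}$.

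Let $s=\min(z_1,\max(z_0,1/t))$, and let $\mathcal C$ be the boundary of
$$\{|z|<s\}\cup\{|z|<z_1,\ |\arg z|>3\pi/4\}.$$
By (1), this region contains the spectrum of $-M^{-1}K$. Hence
$$u_h(x_0,t)=\frac1{2\pi \mathrm i}\int_{\mathcal C}e^{tz}w_z(x_0)\,dz,\qquad \int_{\mathcal C}\frac{|e^{tz}|}{|z|}\,|dz|\le C, \tag{2}$$
where $k_z(w_z,\varphi)=m(u_0,\varphi)$ for all $\varphi\in V_h$. Moreover $\|w_z\|\lesssim1/|z|$.

We fix $z\in\mathcal C$ and estimate $w_z(x_0)$. We may assume that $h$ is below any given constant, since otherwise $w_z$ is found exactly in $O(1)$ operations.

### 2.3 The multilevel decomposition

Put $h_l=2^{-l}$ and define $L\asymp\log n$ by $8h\le h_{L-1}<16h$. Choose $l_0\in\{1,\dots,L-1\}$ with $\tau h_{l_0}\asymp1$.

For $l<L$, let $N_l$ be the set of half-open dyadic cubes $Q$ of side $h_l$ whose concentric triple $3Q$ lies in $\overline\Omega$. Let $N_L$ be the set of interior nodes. An index $\alpha\in N_l$ has a position $x_\alpha$, which is the centre of the cube or the node itself. Its parent $\alpha^+$ is the dyadic cube of level $l-1$ containing $x_\alpha$.

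For $l<L$, let $S_lv$ be the vector of averages of $v$ over the cubes of $N_l$. Let $S_Lv$ be the nodal vector, which we identify with $v$. Then $S_{l-1}=\pi_lS_l$ for a *local* matrix $\pi_l$. This means that its entries are bounded, vanish beyond distance $Ch_l$, and are computable in $O(1)$ operations. Put
$$W_l=\{v\in V_h:S_lv=0\}\quad(l_0\le l\le L),\qquad W_{l_0-1}=V_h .$$

**Transfer to the mesh.** Given a function $g$, take the piecewise linear function whose value at a vertex in $Q\in N_{L-1}$ is the average of $g$ over $Q$, and which vanishes at the other vertices. In each such $Q$, add a multiple of one hat function supported in $Q$ so as to restore the average. Call the result $\Pi_hg\in V_h$.

The operator $\Pi_h$ preserves the averages over the cubes of every $N_l$, $l<L$, and has range $O(h)$. For $g\in H_0^1(\Omega)$, the Poincaré and Friedrichs inequalities give
$$\|\Pi_hg\|\lesssim\|g\|,\qquad \|\nabla\Pi_hg\|+h^{-1}\|g-\Pi_hg\|\lesssim\|\nabla g\| . \tag{3}$$
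These bounds also hold locally and in $L^\infty$.

Extending a vector on $N_{l-1}$ as a piecewise constant function and applying $S_l\Pi_h$ gives a local right inverse $\iota_l$ of $\pi_l$. So $Z_l=I-\iota_l\pi_l$ is a local projection onto $\ker\pi_l$. We use this definition for $l>l_0$ and put $Z_{l_0}=I$.

**Lifting.** Let $\theta_Q$ be the tensor product quadratic B-spline supported on $3Q$. Let $\zeta_Q$ be a scaled polynomial bubble on $Q$ with average one. For a vector $y$ on $N_l$, $l<L$, put
$$J_ly=\Pi_h\Big(g+\sum_{Q\in N_l}(y-S_lg)_Q\,\zeta_Q\Big),\qquad g=\sum_{Q\in N_l}y_Q\theta_Q .$$
Then $S_lJ_l=I$. Extend $y$ by zero to all cubes of level $l$, and let $D_ly(Q)\in\mathbb C^{d+1}$ consist of its $d$ forward difference quotients and $\tau y_Q$. The B-splines of one level sum to one, so
$$|DJ_ly(x)|\lesssim\max_{|x_Q-x|\le Ch_l}|D_ly(Q)|. \tag{4}$$

**Fine-scale problems.** A *field* is a discontinuous piecewise polynomial of degree $p$ with values in $\mathbb C^{d+1}$. Put $\nabla_lv=(\nabla v,v/h_l)$. For $l_0-1\le l<L$ we have $\|\nabla_lv\|\asymp\|Dv\|$ on $W_l$. For a field $f$ we can therefore define $G_lf=\nabla_lw$, where
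$$w\in W_l,\qquad k_z(w,\varphi)=\int f\cdot\nabla_l\varphi\quad(\varphi\in W_l).$$
An *atom* of level $l$ is a field that is bounded by $Ch_l^{-d/2}$, is supported in a ball of radius $Ch_l$, and is computable on any element in $O(1)$ operations.

There are atoms $g_\alpha$ and $f_{Q,s}$ of level $l-1$ such that
$$h_l^{d/2-1}(S_lv)_\alpha=\int g_\alpha\cdot\nabla_{l-1}v,\qquad k_z(J_{l-1}y,\varphi)=h_l^{d/2}\sum_{Q,s}(D_{l-1}y)_s(Q)\int f_{Q,s}\cdot\nabla_{l-1}\varphi .$$
For the second formula, note that on each element $DJ_{l-1}y$ depends linearly on $O(1)$ values of $y$. By (4), this dependence factors boundedly through the nearby values of $D_{l-1}y$.

For $l\ge l_0$, let $H_ly$ be the function $v\in V_h$ with $S_lv=y$ and $k_z(v,\varphi)=0$ for all $\varphi\in W_l$. In particular $H_L=I$. Since the spaces $W_l$ decrease,
$$H_{l-1}=H_lP_l,\qquad P_l:=S_lH_{l-1}=S_lJ_{l-1}-h_l\Gamma_lD_{l-1}\qquad(l>l_0), \tag{5}$$
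where $\Gamma_l$ has entries $\int g_\alpha\cdot G_{l-1}f_{Q,s}$. A prime denotes the same objects for the transposed form, which also satisfies (1).

Finally, for $\alpha\in N_l$ define $\psi^0_\alpha\in W_{l-1}$ by
$$k_z(v,\psi_\alpha^0)=h_l^{d/2-1}(S_lv)_\alpha\qquad(v\in W_{l-1}). \tag{6}$$
The right side vanishes on $W_l$. Hence $\psi^0_\alpha=h_l^{1-d/2}H_l'\Theta_le_\alpha$, where $\Theta_l$ has entries $\int g_{\alpha'}\cdot G'_{l-1}g_\alpha$. Also $\|D\psi_\alpha^0\|\lesssim1$. The columns of $\Gamma_l$, $\Gamma_l'$ and $\Theta_l$ are fixed by $Z_l$.

## 3. The multilevel algorithm

There are two parameters, $R=C_1L$ and $\delta=L^{-C_2}$. The constants $C_1$ and $C_2$ are fixed in Lemmas 6 and 7, in that order.

### 3.1 The table and the basis

The entries of $\Gamma_l,\Gamma_l',\Theta_l$ form the *table*. By Lemma 3 below, an entry whose indices are $s\,h_{l-1}$ apart is $O(e^{-c_0s})$. We replace it by zero if $e^{-c_0s}<\delta^2$. Otherwise we estimate it to accuracy $\delta^2$ by the procedure of that lemma.

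An entry is generated when it is first needed and is then stored. This has the same law as generating the whole table in advance. We call the table *good* if all its estimates have the stated accuracy.

Multiplying the three estimated matrices on the left by $Z_l$ gives $\hat\Gamma_l,\hat\Gamma_l',\hat\Theta_l$. Define $\hat P_l$ by the last expression in (5), put $\hat H_l=\hat P_L\cdots\hat P_{l+1}$, and do the same with primes. For every table, $\pi_l\hat P_l=I$, so that $S_i\hat H_l=\hat P_i\cdots\hat P_{l+1}$ for $i\ge l$. The trial and test functions of level $l$ are
$$\chi_\alpha=h_l^{1-d/2}\hat H_lZ_le_\alpha,\qquad \psi_\alpha=h_l^{1-d/2}\hat H'_l\hat\Theta_le_\alpha\qquad(\alpha\in N_l,\ l_0\le l\le L).$$
Both belong to $W_{l-1}$. Both are supported within distance $C\log(1/\delta)h_l\le Rh_l/8$ of $x_\alpha$. Any entry of $S_i\chi_\alpha$ or $S_i\psi_\alpha$ is computed from $L^{O(1)}$ table entries, by applying the matrices $\hat P$ from coarse to fine near the required position.

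Put $c_\alpha(v)=h_l^{d/2-1}(S_lv-\hat P_lS_{l-1}v)_\alpha$, omitting the second term if $l=l_0$. The vector in parentheses is fixed by $Z_l$, so telescoping gives $v=\sum_\alpha c_\alpha(v)\chi_\alpha$. For $c_\alpha=c_\alpha(w_z)$, testing the equation of $w_z$ with $\psi_\alpha$ yields
$$w_z(x_0)=\sum_\alpha\chi_\alpha(x_0)c_\alpha,\qquad c_\alpha=m(u_0,\psi_\alpha)+\sum_\beta E_{\alpha\beta}c_\beta, \tag{7}$$
where
$$E_{\alpha\beta}=c_\alpha(\chi_\beta)-k_z(\chi_\beta,\psi_\alpha).$$
Here $c_\alpha(\chi_\beta)$ equals $(Z_l)_{\alpha\beta}$ if both indices have level $l$, and is zero otherwise. The identities (7) are exact for every table, good or not.

### 3.2 The random paths

With rough coefficients, the energy of a basis function can concentrate on a small set, so we sample according to energy. Let $v$ be a trial or test function of level $j$, and let $Q$ be any dyadic cube of level $l$ with $j\le l<L$. Put
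$$\mu_v(Q)=h_l^d\Big(1+\sum_{|x_{Q'}-x_Q|\le Rh_l}|D_lS_lv(Q')|^2\Big),$$
where $Q'$ runs over cubes of level $l$.

**Algorithm 1.** CUBE$(v,l)$, for $v$ of level $j\le l<L$.

1. Keep all dyadic cubes of level $j$ whose centres are within $Rh_j$ of the index of $v$. These are the roots. Give them $q(Q)=1$.
2. Going down to level $l$, put $q(Q)=\min(q(Q^+),\mu_v(Q))$ for each child $Q$ of a kept cube. Keep it independently with probability $q(Q)/q(Q^+)$.
3. Let $\mathcal S$ be the set of kept cubes of level $l$. Return a uniform $Q\in\mathcal S$ with weight $|\mathcal S|/q(Q)$.

Throughout, a choice from an empty set gives weight zero. Each element is assigned to the cube of level $L-1$ that contains its barycentre.

**Algorithm 2.** STEP$(\alpha)$, for $\alpha$ of level $i$.

1. Choose $j\in\{l_0,\dots,L\}$ uniformly.
2. If $j\le i$, choose $\beta\in N_j$ uniformly among those with $|x_\beta-x_\alpha|\le Rh_j$. If $j>i$, call CUBE$(\psi_\alpha,j-1)$ and choose $\beta\in N_j$ uniformly among those whose parent is the returned cube.
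3. Let $v$ be the finer of $\chi_\beta$ and $\psi_\alpha$, or either one if $i=j$. If $v$ has level $L$, compute $k_z(\chi_\beta,\psi_\alpha)$ exactly. Otherwise call CUBE$(v,L-1)$, and multiply its weight by the sum of $k_{z,T}(\chi_\beta,\psi_\alpha)$ over the elements assigned to the returned cube. Average $\lceil\delta^{-2}\rceil$ independent copies of this number.
4. Subtract the result from $c_\alpha(\chi_\beta)$ to obtain $\hat E_{\alpha\beta}$.
5. Return $\beta$ and $\xi$. Here $\xi$ is $\hat E_{\alpha\beta}$ times the numbers of alternatives in steps 1 and 2, times the weight of CUBE in step 2 if it was called.

**Algorithm 3.** The estimator.

1. Draw $z\in\mathcal C$ from a density $\varrho(z)\ge c|e^{tz}|/|z|$ that is constant on the arcs and exponential on the rays. Start an empty table.
2. Put $\nu_*=\lceil3d\log_2(1/h)\rceil$. Draw $\nu$ with probability $p_\nu=2^{-\nu-1}$ for $0\le\nu<\nu_*$ and $p_{\nu_*}=2^{-\nu_*}$.
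3. Choose $\beta_0$ uniformly among the indices, of all levels $l\ge l_0$, within $Rh_l$ of $x_0$. Let $\xi_0$ be their number times $\chi_{\beta_0}(x_0)$.
4. For $r=1,\dots,\nu$, let $(\beta_r,\xi_r)=\text{STEP}(\beta_{r-1})$. Write $\beta=\beta_\nu$, and let $l$ be its level.
5. If $\nu<\nu_*$, choose uniformly a cube of level $L-1$ within $Rh_l$ of $x_\beta$. Let $F$ be the number of such cubes times the sum of $m_T(u_0,\psi_\beta)$ over its elements. If $\nu=\nu_*$, compute $F=c_\beta$ by Gaussian elimination.
6. Put $Y_z=\xi_0\cdots\xi_\nu F/p_\nu$ and return $\operatorname{Re}\Big[\dfrac{e^{tz}}{2\pi\mathrm i\,\varrho(z)}\dfrac{dz}{|dz|}\,Y_z\Big]$.

The output $Y$ is the mean of $L^{O(1)}$ independent runs of Algorithm 3.

## 4. Convergence and computational complexity of the multilevel algorithm

In this section $\Lambda$ denotes any quantity of the form $CL^C$ whose constants do not depend on $C_2$.

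### 4.1 The cost of the table

We begin with the BPX estimate in the form needed here.

**Lemma 2.** *Let $0\le l<L$. Let $\mathcal B_l$ consist of the functions $h_i^{1-d/2}\Pi_h\theta_Q$ with $Q\in N_i$ and $l\le i<L$, and of the nodal basis functions multiplied by $h^{1-d/2}$. For $v\in V_h$,*
$$\|\nabla_lv\|^2\asymp\min\Big\{\sum_{\theta\in\mathcal B_l}|\gamma_\theta|^2:\ v=\sum_{\theta\in\mathcal B_l}\gamma_\theta\theta\Big\}.$$

*Proof.* B-splines and nodal functions are stable bases in $L^2$. It therefore suffices to compare $\|\nabla_lv\|^2$ with $\sum_ih_i^{-2}\|v_i\|^2$ over decompositions $v=\sum_{i=l}^{L-1}\Pi_hv_i+v_L$. Here $v_L\in V_h$, and $v_i$ is a combination of the $\theta_Q$ with $Q\in N_i$.

For $i\le j<L$,
$$\Big|\int\nabla v_i\cdot\nabla\bar v_j\Big|\le\|\Delta v_i\|\|v_j\|\lesssim2^{i-j}\,\frac{\|v_i\|}{h_i}\frac{\|v_j\|}{h_j}.$$
Together with (3), the inverse inequality and Cauchy–Schwarz, this gives $\|\nabla_lv\|^2\lesssim\sum_ih_i^{-2}\|v_i\|^2$.

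Conversely, put $T_iv=\sum_{Q\in N_i}(S_iv)_Q\theta_Q$, and let $\tilde T_iv$ be the same sum over all cubes of level $i$. The operator $\tilde T_i$ is local, is bounded in $L^2$ and reproduces affine functions. Splitting the Fourier transform of $v$ at frequency $1/h_i$ gives
$$\|v-\tilde T_iv\|^2\lesssim\int\min(1,h_i^4|\xi|^4)\,|\hat v(\xi)|^2\,d\xi .$$
Also, $\|\tilde T_iv-T_iv\|$ is bounded by $C$ times the norm of $v$ on the $Ch_i$-neighbourhood of $\partial\Omega$. Summing over $i$ and using Hardy's inequality, we get $\sum_ih_i^{-2}\|v-T_iv\|^2\lesssim\|\nabla v\|^2$.

Now take $v_l=T_lv$, $v_i=(T_i-T_{i-1})v$ for $l<i<L$, and $v_L=v-\Pi_hT_{L-1}v$. This choice is admissible because a B-spline is a combination of finer B-splines supported inside its own support. The last estimate and (3) give the required bound. ∎

**Lemma 3.** *Let $l_0-1\le l<L$. There is $c_0>0$ such that, for unions of elements $U$ and $V$,*
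$$\|1_UG_l1_V\|\le Ce^{-c_0\operatorname{dist}(U,V)/h_l}.$$
*For atoms $f,g$ of level $l$, the number $\int g\cdot G_lf$ can be estimated to accuracy $\delta^2$, with failure probability at most $e^{-L^4}$. Both the cost and the modulus of the estimate are always at most $L^{O(\log(1/\delta))}$. The same holds for $G_l'$.*

*Proof.* Put $Xv=v-\sum_{Q\in N_l}(S_lv)_Q\Pi_h\zeta_Q$, or $X=I$ if $l=l_0-1$. This is a projection onto $W_l$, bounded in the norm $\|\nabla_l\cdot\|$. Reading the averages of $v$ from the last component of $\nabla_lv$, we can write $\nabla_lX=\mathcal X\nabla_l$ for an operator $\mathcal X$ on fields. Let
$$B=\mathcal XB_0\mathcal X^T,\qquad B_0=\sum_{\theta\in\mathcal B_l}\nabla_l\theta\otimes\nabla_l\theta .$$
By Lemma 2, $B$ is real symmetric, has range $\mathcal W=\nabla_lW_l$, and satisfies $c\le B\le C$ on $\mathcal W$.

By (1), $k_z(v,\varphi)=\int A\nabla_lv\cdot\nabla_l\varphi$ for a bounded operator $A$ that acts element by element. The field $G_lf$ is the fixed point in $\mathcal W$ of
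$$x\mapsto x-\eta e^{\mathrm i\vartheta}B(Ax-f).$$
For $x\in\mathcal W$, the linear part of this map changes the squared $B^{-1}$-norm by at most $(-2c\eta+C\eta^2)\|x\|^2$. For a small constant $\eta$ it is thus a uniform contraction. Starting from zero, the $N$th iterate has error at most $Ce^{-cN}\|f\|$ and is supported within $CNh_l$ of the support of $f$. This proves the decay.

Call an operator on fields *multiscale* if it equals $\sum_{i=l}^{L-1}U_i$, where the block $U_i(T,T')$ between two elements

- vanishes if their distance exceeds $Ch_i$,
- has norm at most $C(h/h_i)^d$, and
- is computable in $O(1)$ operations.

The operators $A$, $B_0$, $\mathcal X$ and $\mathcal X^T$ are multiscale.

To sample a row of such an operator from $T$, choose $i$ uniformly. Then choose uniformly a cube of level $L-1$ within $Ch_i$ of $T$, and one of its elements $T'$. The block $U_i(T,T')$ divided by the probability of this choice has norm at most $CL$. Start a path in the same way in the support of $g$, and take one such step for each factor. This gives an unbiased estimator of $\int g\cdot U^{(1)}\cdots U^{(r)}f$ of modulus at most $C(CL)^r$.

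The $N$th iterate is a combination of products of at most $4N$ multiscale operators, with coefficients of total modulus at most $2^N$. Take $N=O(\log(1/\delta))$ and apply Hoeffding's inequality. ∎

So a table entry costs $\exp(O(\log^2L))$, and the table is good with probability at least $1-n\Lambda e^{-L^4}$. For a good table, the entries of $\hat\Gamma_l-\Gamma_l$, $\hat\Gamma'_l-\Gamma'_l$ and $\hat\Theta_l-\Theta_l$ at distance $s\,h_{l-1}$ are at most
$$C\min(\delta^2,e^{-c_0s})\le C\delta e^{-c_0s/2}. \tag{8}$$

### 4.2 Regularity without a maximum principle

We use two classical results [21, Chapters 6 and 7]. Write $\langle\cdot\rangle_B$ for the average over a ball $B$.

- *Gehring's lemma.* Let $1\le q<2$ and $g\in L^2(B_1)$. If $\langle|g|^2\rangle_{B}^{1/2}\le C\langle|g|^q\rangle_{2B}^{1/q}$ whenever $2B\subset B_1$, then $g\in L^\sigma_{\rm loc}(B_1)$ for some $\sigma>2$. The exponent and the local bounds in terms of $\|g\|_{B_1}$ depend only on $C,q,d$.
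- *De Giorgi's theorem.* Let $w\in H^1_{\rm loc}(B_1)$ with $\|w\|_{B_1}\le1$. Suppose that $\int\eta^2|\nabla(w-c)_\pm|^2\le C\int|\nabla\eta|^2(w-c)_\pm^2$ for all real $c$ and all smooth cutoffs $\eta$. Then $w$ is Hölder continuous on $B_{1/2}$, with exponent and norm bound depending only on $C,d$.

**Lemma 4.** *There is $\gamma\in(0,1)$ with the following property. Let $B_s\subset\Omega$, and let $w\in V_h$ satisfy $\int a\nabla w\cdot\nabla\varphi=0$ for all $\varphi\in V_h$ supported in $B_s$. Then, for concentric balls with $h\le r\le s$,*
$$\|\nabla w\|_{B_r}^2\lesssim(r/s)^{d-2+2\gamma}\|\nabla w\|_{B_s}^2,\qquad \|w\|^2_{B_r}\lesssim(r/s)^d\|w\|_{B_s}^2 .$$

*Proof.* We may take $w$ real. Let $I_h$ denote nodal interpolation.

*Step 1: Caccioppoli's inequality* (compare [25]). Let $B$ be a ball of radius $r\ge4h$ with $2B\subset B_s$. Let $\eta$ equal one on $\frac54B$, vanish outside $\frac32B$, and satisfy $|\nabla\eta|\lesssim1/r$. Put $v=w-c$ and $\eta_T=\min_T\eta$. On each element,
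$$\|\nabla I_h((\eta^2-\eta_T^2)v)\|_T\lesssim(\eta_T+h/r)\|v\|_T/r .$$
Testing with $I_h(\eta^2v)$ and using $h\|\nabla v\|_T\lesssim\|v\|_T$ gives
$$\sum_T\eta_T^2\|\nabla v\|_T^2\lesssim\sum_{T\subset2B}\big(\eta_T\|\nabla v\|_T\|v\|_T/r+\|v\|_T^2/r^2\big).$$
Hence $\|\nabla w\|_B\lesssim\|w-c\|_{2B}/r$.

*Step 2: higher integrability.* By Step 1 and the Sobolev–Poincaré inequality, $|\nabla w|$ satisfies Gehring's hypothesis with $q=2d/(d+2)$ on balls of radius $r\ge4h$. It also does so for $r<4h$. Indeed, each element meeting $B$ contains a ball of radius $cr$ inside $2B$, and norms on polynomials of fixed degree are equivalent. Thus $\nabla w$ has local $L^\sigma$ bounds independent of $h$, for some $\sigma\in(2,4]$.

*Step 3: limits.* Consider any sequence of such solutions, rescaled to $B_1$ and shifted by constants, with $\|w\|_{B_1}\le1$ and $h\to0$. The meshes and coefficients may vary. A subsequence converges to some $w_*$, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$.

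Fix $c$, $\epsilon>0$ and a smooth cutoff $\eta$. Let $\phi$ vanish on $(-\infty,c]$ and have derivative $\phi'(x)=\min(1,(x-c)_+/\epsilon)$. On an element $T$ put $g_T=\max_T|\nabla w|$. Linearizing $\phi$ and $\eta^2$ at a point of $T$ gives a polynomial of degree $p$, which $I_h$ reproduces. Since $I_h$ is stable in $W^{1,\infty}(T)$,
$$\big|\nabla(I-I_h)(\eta^2\phi(w))\big|\le C_{c,\epsilon,\eta}\Big(g_T\min(1,hg_T)+h\big(1+g_T+\max_T|w|\big)\Big).$$
The right side tends to zero in $L^2$. This follows from Step 2, because $g_T^2\min(1,hg_T)^2\le h^{\sigma-2}g_T^\sigma$. Testing with $I_h(\eta^2\phi(w))$ therefore shows that $\int a\nabla w\cdot\nabla(\eta^2\phi(w))\to0$.

As $\phi(x)\le(x-c)_+\phi'(x)$, Young's inequality now yields
$$\int\eta^2|\nabla(w-c-\epsilon)_+|^2\le\int\eta^2\phi'(w)|\nabla w|^2\le C\int|\nabla\eta|^2(w-c)_+^2+o(1),$$
with $C$ depending only on $\lambda$. Pass to the limit by lower semicontinuity, let $\epsilon\to0$, and repeat the argument for $-w$. De Giorgi's theorem then applies to $w_*$. Call its exponent $2\gamma$.

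*Step 4: iteration.* Put $\mathcal O(r)=\inf_c\langle|w-c|^2\rangle_{B_r}^{1/2}$. Normalize the solutions in Step 3 by $\mathcal O(1)=1$. There is a fixed $\theta\in(0,1/2)$ such that every limit satisfies $\mathcal O(\theta)\le C\theta^{2\gamma}\le\theta^\gamma/2$. Arguing by contradiction and rescaling, we find a constant $C_*$ such that $\mathcal O(\theta r)\le\theta^\gamma\mathcal O(r)$ whenever $C_*h\le r\le s$.

Hence $\mathcal O(r)\lesssim(r/s)^\gamma\mathcal O(s)$ for $h\le r\le s$. The first assertion follows from Step 1 and Poincaré's inequality. The second follows by summing the differences of the averages of $w$ over dyadic radii. ∎

### 4.3 Stability of the basis

For a weight $\omega>0$ put
$$\|y\|_{l,\omega}^2=h_l^d\sum_Q\omega(x_Q)|D_ly(Q)|^2\quad(l<L),\qquad \|v\|^2_{L,\omega}=\int\omega|Dv|^2 .$$
Call $\omega$ *$l$-regular* if $\omega(x)\le C\exp\big(c_0|x-x'|/(4h_l)\big)\omega(x')$ for all $x,x'$. An example is
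$$\sigma_l(x)=(|x-x_0|+h_l)^{2-d}.$$
For $\alpha\in N_l$ write $\sigma_\alpha=\sigma_l(x_\alpha)$.

**Lemma 5.** *Let $l_0\le l\le i\le L$. Suppose that either (a) all the weights $\omega_j$ equal one $l$-regular weight, or (b) $\omega_j=\sigma_j$. For a good table,*
$$\|S_iH_ly\|_{i,\omega_i}\lesssim\|y\|_{l,\omega_l},\qquad \|S_i(\hat H_l-H_l)y\|_{i,\omega_i}\lesssim L\delta\,\|y\|_{l,\omega_l}.$$
*In case (a) the same holds with primes.*

*Proof.* The case $l=L$ is trivial, so let $l<L$. For $i$-regular $\omega$, the local Poincaré and Friedrichs inequalities give $\|S_iv\|_{i,\omega}\lesssim\|v\|_{L,\omega}$. For $l$-regular $\omega$, (4), Lemma 3 and Schur's test give $\|H_ly\|_{L,\omega}\lesssim\|y\|_{l,\omega}$. This proves the first bound in case (a).

Since $\sigma_i\le\sigma_L$, the first bound in case (b) follows once we show that
$$\|v\|_{L,\sigma_L}\lesssim\|v\|_{L,\sigma_l}\qquad\text{for }v=H_ly. \tag{9}$$
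Centre all balls at $x_0$ and put $\Phi(r)=\|Dv\|_{B_r}^2$. The functional $k_z(v,\cdot)$ vanishes on $W_l$. Hence $k_z(v,\varphi)=\int f\varphi$ on $V_h$, where $f$ equals $k_z(v,\Pi_h\zeta_Q)/|Q|$ on $Q\in N_l$ and vanishes elsewhere. On $B_{h_l}$ this gives $|f|^2\lesssim h_l^{-d-2}\Phi(Ch_l)$.

Let $s\le ch_l$, with $c\le\rho_0$. Let $e$ be the projection of $v$, for the form $\int a\nabla v\cdot\nabla\varphi$, onto the functions of $V_h$ supported in $B_s$. Testing with $\bar e$ and using $\|e\|\lesssim s\|\nabla e\|$, we obtain
$$\|De\|^2\lesssim\tau^2s^2\Phi(s)+(s/h_l)^{d+2}\Phi(Ch_l).$$
Lemma 4 applies to $v-e$. So for $h/s\le\theta\le1$,
$$\Phi(\theta s)\le C(\theta^{d-2+2\gamma}+\tau^2s^2)\Phi(s)+C(s/h_l)^{d+2}\Phi(Ch_l).$$
Recall that $\tau h_l\lesssim1$. Choose $\theta$ and then $c$ so that the coefficient of $\Phi(s)$ is at most $\theta^{d-2+\gamma}$. Iterating gives
$$\Phi(r)\lesssim(r/h_l)^{d-2+\gamma}\Phi(Ch_l)\qquad(h\le r\le h_l).$$
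Summing over dyadic annuli proves (9).

For the second bound, (8) and Schur's test show that $\hat P_j-P_j$ has norm $O(\delta)$ from $\|\cdot\|_{j-1,\omega_{j-1}}$ to $\|\cdot\|_{j,\omega_j}$. Moreover,
$$S_i(\hat H_l-H_l)=\sum_{j=l+1}^i(S_iH_j)(\hat P_j-P_j)(S_{j-1}\hat H_l).$$
Since $L\delta$ is small, induction on $i$ finishes the proof. ∎

For a good table and $\alpha\in N_l$, Lemma 5 and (8) give
$$\|D\chi_\alpha\|+\|D\psi_\alpha\|\lesssim1,\qquad\|D(\psi_\alpha-\psi_\alpha^0)\|\lesssim L\delta,\qquad\|S_i\chi_\alpha\|^2_{i,\sigma_i}\lesssim\sigma_\alpha\quad(i\ge l). \tag{10}$$

### 4.4 The variance of one step

For a cube $Q$ of level $l$, let $B_Q$ be the ball of radius $\frac34Rh_l$ about $x_Q$.

**Lemma 6.** *Let $C_1$ be large and let the table be good. Let $v$ be a trial function of level $j$, and let $Q$ be a cube of level $l$, where $j\le l<L$. Then*
$$\|Dv\|_{B_Q}^2\lesssim\mu_v(Q),\qquad\|D(v-H_lS_lv)\|^2_{B_Q}\lesssim(L\delta)^2\mu_v(Q). \tag{11}$$
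*The procedure CUBE$(v,l)$ uses $\Lambda$ operations and table entries on average. If $Q$ is a root or descends from one, the returned weight $w$ satisfies*
$$\mathbf E[w;\ Q\text{ is returned}]=1,\qquad\mathbf E[w^2;\ Q\text{ is returned}]\le\Lambda/\mu_v(Q). \tag{12}$$
*The same holds for test functions, with $H_l'$ in place of $H_l$. The first identity in (12) holds for every table.*

*Proof.* Take $\omega(x)=\exp(-c_0\operatorname{dist}(x,B_Q)/(4h_l))$. At distance more than $Rh_l$ from $x_Q$ we have $\omega\le e^{-c_0R/16}$. Choose $C_1$ so that this is at most $h^d$. Since $\|S_lv\|_{l,1}\lesssim1$, it follows that $\|S_lv\|^2_{l,\omega}\lesssim\mu_v(Q)$. As $v=\hat H_lS_lv$, Lemma 5(a) gives (11).

If $l<i<L$ and $Q'\subset Q$ has level $i$, the ball defining $\mu_v(Q')$ lies in $B_Q$. These balls overlap $O(R^d)$ times. Lemma 5(a) thus also gives
$$\sum_{Q'\subset Q\text{ of level }i}\mu_v(Q')\le\Lambda\mu_v(Q)\qquad(l\le i<L).$$
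Now $q(Q)$ is either $1$ or the value of $\mu_v$ at $Q$ or at one of its ancestors, and $\mu_v\lesssim1$. The same sum is therefore at most $\Lambda q(Q)$.

A cube is kept with probability $q(Q)$, which proves the first identity in (12). Below the roots, $q\le\mu_v$. Hence any kept cube has on average at most $\Lambda$ kept descendants on each level. There are $O(R^d)$ roots, so the cost bound follows.

Conditioning on $Q\in\mathcal S$ only forces its at most $L$ ancestors to be kept. So $\mathbf E[\,|\mathcal S|\mid Q\in\mathcal S]\le\Lambda$. The second moment in (12) equals this conditional expectation divided by $q(Q)$, and $q(Q)\ge\mu_v(Q)/\Lambda$. ∎

The next lemma shows that there is no sign problem in the new basis.

**Lemma 7.** *For every table, STEP$(\alpha)$ satisfies $\mathbf E[\xi;\ \beta\text{ is returned}]=E_{\alpha\beta}$. If $C_2$ is large and the table is good, the numbers $V_{\alpha\beta}=\mathbf E[|\xi|^2;\ \beta\text{ is returned}]$ satisfy*
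$$\sum_\alpha\sigma_\alpha V_{\alpha\beta}\le\tfrac18\sigma_\beta .$$

*Proof.* By the bound on supports, every $\beta$ with $E_{\alpha\beta}\neq0$ can be chosen, and every contributing element can be sampled. The first assertion then follows from (12).

Let $\alpha$ and $\beta$ have levels $i$ and $j$, and put
$$\mu_{\alpha\beta}=\begin{cases}\mu_{\chi_\beta}(\alpha^+),&j<i,\\1,&j=i,\\ \mu_{\psi_\alpha}(\beta^+),&j>i.\end{cases}$$
We first show that $|E_{\alpha\beta}|^2\le\Lambda\delta^2\mu_{\alpha\beta}$.

- If $j<i$, then $\psi_\alpha\in W_{i-1}$ gives $E_{\alpha\beta}=-k_z(\chi_\beta-H_{i-1}S_{i-1}\chi_\beta,\psi_\alpha)$. The support of $\psi_\alpha$ lies in $B_{\alpha^+}$, so (10) and (11) apply.
- If $j>i$, exchange the roles of trial and test functions.
- If $j=i$, then (6) gives $k_z(h_j^{1-d/2}H_jZ_je_\beta,\psi^0_\alpha)=(Z_j)_{\alpha\beta}$. By Lemma 5 and (10), $|E_{\alpha\beta}|\lesssim L\delta$.

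Next consider step 3 of Algorithm 2. Let $v$ be the finer function and $v'$ the other. The contribution of a cube $Q$ has squared modulus at most $C\mu_v(Q)$ times the energy of $v'$ on those elements of $Q$ that lie in the support of $v$. By (12) and (11), one sample has second moment at most
$$\Lambda\|Dv'\|^2_{\operatorname{supp}v}\le\Lambda\mu_{\alpha\beta}.$$
After averaging, $\mathbf E|\hat E_{\alpha\beta}|^2\le\Lambda\delta^2\mu_{\alpha\beta}$.

When $j>i$, the weight in step 2 cancels the factor $\mu_{\alpha\beta}$, by (12). Therefore
$$V_{\alpha\beta}\le\Lambda\delta^2\quad(i\le j),\qquad V_{\alpha\beta}\le\Lambda\delta^2\mu_{\chi_\beta}(\alpha^+)\quad(i>j).$$

Fix $\beta$. On a level $i\le j$, only the $O(R^d)$ indices with $|x_\alpha-x_\beta|\le2Rh_i$ contribute, and they satisfy $\sigma_\alpha\le(2R+1)^{d-2}\sigma_\beta$. On a level $i>j$, we use $\sum_{\alpha\in N_i}\sigma_\alpha h_i^d\lesssim1\lesssim\sigma_\beta$ and (10) to get
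$$\sum_{\alpha\in N_i}\sigma_\alpha\mu_{\chi_\beta}(\alpha^+)\le\Lambda\big(1+\|S_{i-1}\chi_\beta\|^2_{i-1,\sigma_{i-1}}\big)\le\Lambda\sigma_\beta .$$
Thus $\sum_\alpha\sigma_\alpha V_{\alpha\beta}\le\Lambda\delta^2\sigma_\beta$. Since $\Lambda$ does not depend on $C_2$, we can choose $C_2$ with $\Lambda\delta^2\le1/8$. ∎

### 4.5 Proof of Theorem 1

*Mean.* Let $f_\alpha=m(u_0,\psi_\alpha)$. Iterating (7) gives the finite identity
$$c=\sum_{\nu<\nu_*}E^\nu f+E^{\nu_*}c .$$
By Lemma 7, $Y_z$ has conditional mean $w_z(x_0)$ for every table. By (2), Algorithm 3 has mean $u_h(x_0,t)$.

*Second moment for a good table.* For $v\in V_h$, telescoping the averages over balls about $x_0$ gives
$$|v(x_0)|\lesssim\sum_{l=0}^Lh_l^{1-d/2}\|\nabla v\|_{B(x_0,Ch_l)}\lesssim L\|v\|_{L,\sigma_L}.$$
Here the Friedrichs inequality is used on the largest ball and the inverse inequality on the smallest. By (10), $|\chi_\beta(x_0)|^2\le\Lambda\sigma_\beta$. Lemma 7 and induction then give
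$$\mathbf E\big[|\xi_0\cdots\xi_\nu|^2;\ \beta_\nu=\beta\big]\le\Lambda8^{-\nu}\sigma_\beta . \tag{13}$$

If $\nu<\nu_*$ and $\beta$ has level $l$, then $\mathbf E|F|^2\lesssim(Rh_l)^d\|\psi_\beta\|^2\le\Lambda h_l^{d+2}$. The path stays within distance $r=2(\nu+1)Rh_{l_0}$ of $x_0$. Over the indices of level $l$ in that ball, $\sum_\beta\sigma_\beta h_l^d\lesssim r^2$. These values of $\nu$ therefore contribute at most
$$\Lambda h_{l_0}^4\sum_{\nu\ge0}(\nu+1)^24^{-\nu}\le\Lambda|z|^{-2}$$
to $\mathbf E|Y_z|^2$.

For $\nu=\nu_*$ we use the crude bound $\sum_\beta\sigma_\beta|c_\beta|^2\le\Lambda h^{-d}\|w_z\|^2$. By (13), the contribution is at most $\Lambda4^{-\nu_*}h^{-d}|z|^{-2}\le\Lambda|z|^{-2}$.

*Cost for a good table.* The expected number of steps is $O(1)$. Each step uses on average $\Lambda\delta^{-2}$ operations and table entries, and an entry costs $\exp(O(\log^2L))$. Gaussian elimination costs $O(n^3)$ and occurs with probability $2^{-\nu_*}\lesssim n^{-3}$.

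*Other tables.* Every table entry is bounded by $\exp(O(\log^2L))$, so every basis function is bounded by $\exp(O(L\log^2L))$. Also $q(Q)\ge h^d$, and there are $O(L)$ steps. Hence we always have $|Y_z|\le e^{O(L^3)}$, at a cost of $n^{O(1)}$. The table fails to be good with probability at most $n\Lambda e^{-L^4}$. For small $h$, this event adds at most $h^4\lesssim|z|^{-2}$ to the second moment and $O(1)$ to the expected cost.

Altogether $\mathbf E|Y_z|^2\le\Lambda|z|^{-2}$. By the choice of $\varrho$, Algorithm 3 has second moment at most $\Lambda$. Averaging $\lceil\Lambda\rceil$ independent runs gives variance at most one, at expected cost $\exp(O(\log^2L))$. Since $L\asymp\log n$, the theorem follows. ∎

## 5. Performance evaluation

The evaluation is analytical; the algorithm has not been implemented. Both examples concern the heat equation with lumped linear elements, a fixed time $t$ and an interior node $x_0$.

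**Example A: an obtuse mesh.** Tile a parallelogram by congruent triangles with one fixed obtuse angle. Away from the boundary, each row of $A=-M^{-1}K$ sums to zero and has two negative off-diagonal entries of order $h^{-2}$. The potential used in [1],
$$d_i=a_{ii}+\sum_{j\ne i}|a_{ij}|,$$
is therefore of order $h^{-2}$ there. With probability bounded below, the random path stays away from the boundary up to time $t$. For $u_0$ equal to one at all interior nodes, the path estimator of [1] then has second moment at least $c\exp(ct/h^2)$, for every time step. Theorem 1 gives variance at most one at cost $h^{-o(1)}$, and it continues to do so for rough coefficients.

**Example B: a lower bound.** On the standard triangulation of the unit cube, $A$ is the $(2d+1)$-point Laplacian. Then $u_h(x_0,t)=\sum_yp_yu_0(y)$, with $p_y\ge c/n$ on a set of at least $cn$ nodes. Choose $u_0(y)=\pm c/(np_y)$ on that set and zero elsewhere. The problem then contains that of estimating the mean of $\asymp n$ signs to accuracy $O(\varepsilon)$.

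For small $\varepsilon$, this requires $\Omega(\min(n,\varepsilon^{-2}))$ queries by a randomized algorithm [24], and $\Omega(n)$ by a deterministic one. Hence, for small $\varepsilon\ge n^{-1/2}$, the cost in Theorem 1 cannot be improved in general by more than the factor $\exp(O((\log\log n)^2))$.

## 6. Conclusion

For uniformly elliptic convection–diffusion problems on quasi-uniform meshes, an interior value of the finite element solution can be sampled without bias, with bounded variance, in time $n^{o(1)}$. Neither the stiffness of the matrix nor the signs of its entries prevent the Monte Carlo rate $\varepsilon^{-2}$. The samples are independent, so they can be distributed over processors without communication.

The constants in the proof are large and depend on the dimension and on the contrast of the coefficients. Strongly graded meshes, points approaching the boundary and time-dependent coefficients are not covered. The true order of the remaining factor in $n$ is also left open.
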